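\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\BT}{\mathbb{T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}

\title{Optimal Bailouts at the Worst Equilibrium\\ Can Need Infinitely Many Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the block equity graphon of Dasaratha, Venkatesh and Vohra, a regulator who expects the best equilibrium should pay one interval of firms in each block. Is there an equally simple policy for a regulator who expects the worst? We study small budgets in strongly connected, stable networks with linear endowments and interior cutoffs, with ties broken by a vanishing extra payment. With two blocks, one interval per block still suffices. But if, in a pairwise comparison of spillovers, no two blocks tie and each block loses to some other, then every optimal bailout pays infinitely many separate bands of firms. We solve the asymmetric ring of three identical blocks exactly, by a policy whose bands shrink geometrically. Finally, with $m$ blocks, the fraction of the optimum that can be guaranteed by policies with any fixed number of peaks per block is of order exactly $1/\sqrt m$. The networks that force this loss are rings close to instability.
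\end{abstract}

\section{Introduction}

Bankruptcy costs make default self-fulfilling, so a financial network can have many equilibria. A regulator who cannot choose among them may want a bailout that works in all of them. How complicated must such a bailout be?

For arbitrary networks the problem is NP-hard (Jackson and Pernoud, 2024). Dasaratha, Venkatesh and Vohra (2024), henceforth DVV, show that diversification can restore simplicity. They take the cross-holdings model of Elliott, Golub and Jackson (2014), draw the network from a stochastic block model, and pass to its graphon limit. At the maximal equilibrium, an interior optimal policy raises one interval of firms in each block to a common endowment. With linear endowments, Katz--Bonacich centralities determine the lengths of these intervals. DVV remark that their analysis also extends to the minimal equilibrium, so that the effect of a bailout can be bounded from both sides.\footnote{See the discussion before their Proposition 3. Numbered references are to the June 2024 version.}

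This paper shows how far the simplicity of the policy survives that extension. We keep their most tractable case: linear endowments, stable spillovers and interior cutoffs. We take the network to be strongly connected and the budget to be small, and break ties by a vanishing extra payment. There are three findings.

\begin{enumerate}
\item Say that one block beats another if rescues in the first raise values in the second by more than the reverse. If there are no ties and every block is beaten, then \emph{every} optimal bailout has infinitely many separate bands of recipients (Theorem~\ref{t:cycle}). This happens for an open set of three-block networks. With one or two blocks, one band per block is enough (Proposition~\ref{p:two}).

\item For an asymmetric ring of three identical blocks, we find an optimal bailout and its value in closed form (Theorem~\ref{t:ring}). Its bands rotate among the blocks and shrink geometrically.

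\item With $m$ blocks, a policy with one peak per block attains a fraction $1/\sqrt m$ of the optimum as the budget tends to zero. In rings close enough to instability, no fixed number of peaks improves on this by more than a constant that depends only on the exposure (Theorem~\ref{t:gap}).
\end{enumerate}

The obstacle in the first two results is different from computational hardness. It is present with three blocks, uniformly distributed endowments and arbitrarily weak spillovers.

It is well known that implementation at the worst equilibrium is a problem of ordering the agents; see Segal (2003), Winter (2004) and, for bailouts, Jackson and Pernoud (2024). The closest antecedent is Bernstein and Winter (2012), who show that the optimal ranking of finitely many agents is governed by a tournament of pairwise externalities. Our comparison of blocks adapts their tournament. Chan (2025) finds the optimal ranking in weighted potential games. Como, Durand and Fagnani (2026) express the least-cost intervention in a linear threshold model as a minimum over permutations, and our Proposition~\ref{p:path} is a continuum version of such formulas. Cianfanelli, Messina, Como and Fagnani (2026) treat large configuration models, where the cascade has a scalar state and the problem becomes a linear program.

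What is new here is the effect of combining a cyclic tournament with a continuum of endowments. The order of rescues becomes a monotone path in a cone, whose cost includes a signed area. Without the cone, optimal bang-bang paths for the three-dimensional area problem switch at most four times (Podobryaev, 2022). Inside the cone, our optimal path leaves the vertex along a spiral with infinitely many turns. In control theory such an accumulation of switches is called chattering, or Fuller's phenomenon (Zelikin and Borisov, 1994).

Section~\ref{s:model} recalls the model and reduces the regulator's problem to the choice of a path. Section~\ref{s:cash} contains the main results and relates them to finite random networks. Proofs not given in the text are in the appendix.

\section{The Graphon Model}\label{s:model}

Inequalities between vectors are coordinatewise. We write $|z|=\sum_k z_k$, $E_k$ for the $k$th unit vector, and $\lambda$ for Lebesgue measure.

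\head{A block equity graphon}
Firms are the points of $(0,1]$, which is divided into blocks $\BT_k=(t_{k-1},t_k]$ of lengths $s_k$, $1\le k\le m$. Link probabilities $g_{k\ell}$ and an exposure $c\in(0,1)$ determine cross-holdings $T_{k\ell}=cg_{k\ell}/\sum_j g_{j\ell}s_j$. A \emph{cash infusion} with budget $K>0$ is a function $\iota\ge0$ with integral $K$. Equilibrium values solve
\begin{equation}\label{e:eq}
v_x=f_k(x)+\iota(x)+\sum_\ell T_{k\ell}\int_{\BT_\ell}v_{x'}\,dx'-\beta\,1_{\{v_x<v^*\}}\qquad(x\in\BT_k).
\end{equation}
Here $\beta>0$ is the bankruptcy cost, $v^*$ is the solvency threshold, and the endowment $f_k$ is linear with slope $a_k>0$. With $D=\operatorname{diag}(s_k)$, the \emph{spillover matrix} of DVV is
\[
B_{k\ell}=\frac{\beta}{a_k}\bigl[(I-TD)^{-1}T\bigr]_{k\ell}.
\]

\smallskip\noindent\textsc{Standing assumptions:} \emph{The digraph of positive $g_{k\ell}$ is strongly connected. The spectral radius $\rho$ of $B$ is less than one. Before the infusion, the minimal equilibrium has an interior cutoff $x_k^*$ in each block.}

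\smallskip
The first assumption makes every entry of $B$ positive. The second is DVV's stability condition; put $G=(I-B)^{-1}=\sum_{i\ge0}B^i$. By their Proposition~2, the third means that the solvent firms of block $k$ are those with $x\ge x_k^*$, and that $v_{x_k^*}=v^*+\beta$.

\head{The minimal equilibrium after an infusion}
Label a firm of block $k$ by its \emph{depth} $u=x_k^*-x$, which ranges over $[x_k^*-t_k,L_k)$ with $L_k=x_k^*-t_{k-1}$. Write $\iota_k(u)$ for its payment and $\theta_k(u)=u-\iota_k(u)/a_k$ for its depth net of that payment. Let $\bK=(K_k)$ list the amounts spent in the blocks, and set
\[
h=B\bK/\beta,\qquad z^\circ=Gh,\qquad \gamma^\top=\one^\top GB/\beta .
\]
Thus $z^\circ=h+Bz^\circ$ and $|z^\circ|=\gamma\cdot\bK$. The vector $z^\circ$ counts the firms rescued merely because the cash raises the value of cross-holdings.

Declare some set of firms solvent, and let $z_k$ be its measure in block $k$ less the initially solvent measure $t_k-x_k^*$. Equation~\eqref{e:eq} becomes linear. Integrating it over each block shows that the vector of cross-holding terms rises by $(I-TD)^{-1}T(\bK+\beta z)$. So a firm of depth $u$ that pays the bankruptcy cost is worth
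\begin{equation}\label{e:value}
v^*+a_k\bigl[h_k+(Bz)_k-\theta_k(u)\bigr].
\end{equation}
Define
\[
F_k(\sigma)=\lambda\{u:\theta_k(u)\le\sigma\}-(t_k-x_k^*),\qquad \Phi_k(z)=F_k\bigl(h_k+(Bz)_k\bigr).
\]
By \eqref{e:value}, every equilibrium has $z\ge\Phi(z)$, and every fixed point of $\Phi$ gives an equilibrium. By Tarski's theorem, the minimal equilibrium corresponds to the least fixed point. Paying every firm a further $\eps\ge0$ replaces $\Phi$ by
\[
\Phi^\eps_k(z)=F_k\bigl(h_k+(Bz)_k+\eps\chi_k\bigr),\qquad \chi_k=1/a_k+(Bs)_k/\beta>0 .
\]
Let $z^\eps$ be its least fixed point, and put
\[
z^+=\lim_{\eps\downarrow0}z^\eps,\qquad R(\iota)=|z^+|.
\]
An infusion is \emph{optimal} if it maximizes the rescued measure $R$ among infusions with budget $K$. Write $V(K)$ for the optimal value.

The vanishing extra payment is the usual convention in worst-equilibrium implementation, where the supremum may otherwise not be attained. We check below that it does not change the supremum. Hence any exact maximizer of $|z^0|$ is also optimal in our sense.

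\head{Rescue paths}
A \emph{path} is a Lipschitz, nondecreasing map $w\colon[0,\tau]\to\real^m$ with $w(0)=0$. It describes an order of rescue: at stage $t$, block $k$ is solvent down to depth $z_k^\circ+w_k(t)$. Put $y=(I-B)w$. By \eqref{e:value}, the next firm in block $k$ then needs $a_ky_k(t)^+$. The cost of the path in block $k$ is therefore
\[
J_k(w)=a_k\int_0^\tau y_k^+\,dw_k .
\]
Write $\bJ=(J_k)$ and $J=|\bJ|$. Costs do not depend on the parametrization and are homogeneous of degree two in $w$. A path is \emph{saturated} if $y\ge0$ throughout, so that no free rescue is postponed.

\begin{lemma}\label{l:index}
There is a positive vector $\nu$ with $a_k\nu_k(\nu-B\nu)_k=1$ for all $k$. Every path satisfies $w(\tau)\le\sqrt{2J(w)}\,\nu$.
\end{lemma}

Call the budget $K$ \emph{interior} if $K\max_\ell(GB)_{k\ell}/\beta+\sqrt{2K}\,\nu_k<L_k$ for all $k$. All small budgets are interior, and we consider only interior budgets from now on.

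An infusion may change the ranking of firms within a block. Let $\theta_k^\sharp$ be the increasing rearrangement of $\theta_k$, that is, $\theta_k^\sharp(u)=\inf\{\sigma:F_k(\sigma)\ge u\}$. The \emph{sorted infusion} $\iota_k^\sharp(u)=a_k(u-\theta_k^\sharp(u))$ is nonnegative and also spends $K_k$ in block $k$.

\begin{prop}\label{p:path}
Let $K$ be interior.
\begin{enumerate}
\item[(i)] Let $w$ be a path, $\bK\ge\bJ(w)$ and $|\bK|=K$. Suppose an infusion with block budgets $\bK$ pays at least $a_ky_k(t)^+$ at depth $z_k^\circ+w_k(t)$, for each $k$ and $dw_k$-almost every $t$. Then $z^+\ge z^\circ+w(\tau)$.
\item[(ii)] For every infusion with budget $K$ there is a saturated path with $z^+=z^\circ+w(\tau)$ and $\iota_k^\sharp(z_k^\circ+w_k(t))\ge a_ky_k(t)$ for all $k$ and $t$.
\end{enumerate}
Consequently an optimal infusion exists, and
\begin{equation}\label{e:V}
V(K)=\max\bigl\{\,|w(\tau)|+\gamma\cdot\bK\;:\;w\text{ a path},\ \bK\ge\bJ(w),\ |\bK|=K\,\bigr\}.
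\end{equation}
\end{prop}

Scaling in \eqref{e:V} gives $V(K-\eps)\ge(1-\eps/K)V(K)$. Adding $\eps$ to an optimal infusion with budget $K-\eps$ thus shows that $V(K)$ is also the supremum of $|z^0|$, as promised.

\begin{example}\label{x:ramp}
\emph{The ramp.} The straight path $w(t)=t\nu$, $0\le t\le\sqrt{2K/m}$, costs $K/m$ in each block. Its infusion rises linearly with depth on one interval per block. Together with Lemma~\ref{l:index} it gives
\begin{equation}\label{e:ramp}
\sqrt{2K/m}\,|\nu|+K\min_k\gamma_k\;\le\;R(\text{ramp})\;\le\;V(K)\;\le\;\sqrt{2K}\,|\nu|+K\max_k\gamma_k .
\end{equation}
\end{example}

\section{Cash Infusions}\label{s:cash}

An infusion has \emph{finitely many bands} if its set of recipients $\{\iota>0\}$ is, up to a null set, a finite union of intervals. Otherwise it has \emph{infinitely many bands}.

\head{Cycles of spillovers}
For $j\ne k$, the number $a_kG_{kj}=a_k(BG)_{kj}$ is the rise in the value of a firm in block $k$ per direct rescue in block $j$, once the cascade is complete. Say that $j$ \emph{beats} $k$ if $a_kG_{kj}>a_jG_{jk}$, and that they \emph{tie} if equality holds.

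\begin{thrm}\label{t:cycle}
Under the standing assumptions, suppose that no two blocks tie and that every block is beaten by another. Then for all sufficiently small $K>0$, every optimal infusion has infinitely many bands. If all the $\gamma_k$ are equal, this holds for every interior $K$.
\end{thrm}

The regulator would like to treat $j$ before $k$ whenever $j$ beats $k$. A policy with finitely many bands has an opening phase during which a fixed set of blocks is paid. The proof shows that this set must be a single block, since paying several at once is worse than ordering them. That block is beaten, so it would be better to begin with a small rescue elsewhere. Hence there can be no opening phase.

A cycle needs three blocks, and so does the conclusion.

\begin{prop}\label{p:two}
If $m\le2$ and $K$ is interior, some optimal infusion pays at most one interval of firms in each block.
\end{prop}

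\head{The three-block ring}
A \emph{ring} has blocks of equal size and common slope $a$, with $g_{k\ell}$ depending only on $k-\ell$ modulo $m$.\footnote{Every strongly connected ring with $\rho<1$ can be given interior cutoffs. Give the blocks identical endowments, declare firms solvent above the same interior position in each, and choose $v^*$ so that the cutoff firms are worth $v^*+\beta$. This is an equilibrium. It is minimal because, by \eqref{e:value}, the negative part of $z$ at any equilibrium satisfies $z^-\le Bz^-$ and so vanishes.} Take $m=3$ and $g_{k,k-1}>g_{k,k+1}$; the opposite inequality is a relabeling.

A real $3\times3$ circulant matrix $X$ has an eigenvalue with imaginary part $\frac{\sqrt3}{2}(X_{k,k-1}-X_{k,k+1})$, on an eigenvector that does not depend on $X$. The maps $\zeta\mapsto\zeta/(1-\zeta/3)$ and $\zeta\mapsto1/(1-\zeta)$ preserve the upper half-plane. Hence $B$ and $G$ inherit the inequality from $g$, and block $k-1$ beats block $k$. The $\gamma_k$ are equal, so Theorem~\ref{t:cycle} applies at every interior budget, however slight the asymmetry and however small $\rho$. Its hypotheses are strict inequalities, so for small budgets it also applies to all nearby networks.

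To describe the solution, put
\[
p=\frac{B_{k,k-1}}{1-B_{kk}},\quad q=\frac{B_{k,k+1}}{1-B_{kk}},\quad \bar a=a(1-B_{kk}),\quad \delta=p-q,\quad \mu=p+q-pq .
\]
Then $p>q>0$ and $p+q<1$. Define $r>1$, $\xi$ and $H$ by
\[
r+\frac1r=\frac{1+p^2+q^2}{\mu},\qquad \xi=\mu r,\qquad
H=\begin{pmatrix}1&-p&-q\\-p&1+p\delta&q\delta-p\\-q&q\delta-p&(q+\delta\xi)/p\end{pmatrix}.
\]
Write $Y_k=w_k-pw_{k-1}-qw_{k+1}$, so that $ay_k=\bar aY_k$. The next lemma collects the elementary facts we need.

\begin{lemma}\label{l:alg}
We have $\xi<1-pq$ and $(p+q)r>1$. The matrix $H$ is positive definite. The point $w^*$ with $(w_3^*,w_2^*,w_1^*)^\top=H^{-1}\one$ is positive and satisfies $w_2^*>w_1^*$ and $Y_k(w^*)>0$ for all $k$.
\end{lemma}

\begin{thrm}\label{t:ring}
Consider a three-block ring with $g_{k,k-1}>g_{k,k+1}$ that satisfies the standing assumptions, and let $K$ be interior. With $\Lambda=\one^\top H^{-1}\one$,
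\[
V(K)=\sqrt{\frac{2\Lambda K}{\bar a}}+\frac{\rho K}{(1-\rho)\beta}.
\]
Let $(u_0,u_1,u_2)^\top=\sqrt{2K/(\bar a\Lambda)}\,H^{-1}\one$ and $u_{n+1}=u_n/r$ for $n\ge2$. The following infusion is optimal. For each $n\ge0$, in the block $k\equiv-n\pmod3$, pay
\begin{equation}\label{e:policy}
\iota_k(z_k^\circ+u)=\bar a\bigl(u-pu_{n+1}-q\max\{u_{n+2},\,pu+qu_{n+1}\}\bigr)
\quad\text{for}\quad pu_{n+1}+qu_{n+2}<u<u_n .
\end{equation}
Pay nothing to other firms. Successive bands in a block are separated by gaps of positive length.
\end{thrm}

The block totals of \eqref{e:policy} do not depend on $z^\circ$. They determine $z^\circ$, so the description is not circular. We give the proof here because it shows where $r$ comes from.

\begin{proof}
Let $U_k(w)$ be one half of the quadratic form $H$ evaluated at $(w_k,w_{k-1},w_{k+1})$. Differentiation gives
\begin{equation}\label{e:grad}
\partial_kU_k=Y_k,\qquad \partial_{k-1}U_k=Y_{k-1}-\delta Y_k .
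\end{equation}
The key is the identity
\begin{equation}\label{e:key}
U_{k+1}-U_k=\frac{\delta}{2p}\Bigl[Y_{k+1}^2-\xi\bigl(w_{k+1}-w_{k-1}/r\bigr)^2\Bigr].
\end{equation}
To check it, take $k=3$ and multiply by $2p/\delta$. Both sides become
\[
(1-\xi)w_1^2+(\xi-1-p^2)w_2^2+p^2w_3^2+2p(1-q)w_1w_2-2pw_1w_3+2pq\,w_2w_3 .
\]
Agreement of the coefficients of $w_2^2$ is exactly the equation defining $r$.

\smallskip\noindent\textbf{Step 1}: \emph{A lower bound on cost.}
Let $w$ be a saturated path and $U=\min_kU_k$. Suppose $k$ attains the minimum at $w(t)$. By \eqref{e:key} and saturation, $Y_{k+1}\ge\sqrt\xi\,|w_{k+1}-w_{k-1}/r|$. Since $\xi<1$,
\[
Y_{k+1}-\partial_{k+1}U_k=\partial_{k+1}(U_{k+1}-U_k)=\frac\delta p\Bigl[Y_{k+1}-\xi\bigl(w_{k+1}-w_{k-1}/r\bigr)\Bigr]\ge0 .
\]
With \eqref{e:grad}, this gives $\nabla U_k\le Y$. The function $U(w(t))$ is Lipschitz, and at almost every $t$ its derivative equals that of any minimizing $U_k(w(t))$. As $w$ is nondecreasing,
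\[
J(w)=\bar a\int Y\cdot dw\;\ge\;\bar a\,U(w(\tau))\;\ge\;\frac{\bar a\,|w(\tau)|^2}{2\Lambda},
\]
where the last step is the Cauchy--Schwarz inequality for $H$. Every $\gamma_k$ equals $\rho/((1-\rho)\beta)$. So Proposition~\ref{p:path}(ii) bounds $V(K)$ above by the stated value.

\smallskip\noindent\textbf{Step 2}: \emph{The spiral.}
Run through the phases $n=\dots,2,1,0$ in that order. In phase $n$, with $k\equiv-n$, set
\[
w_k=u,\qquad w_{k-1}=u_{n+1},\qquad w_{k+1}=\max\{u_{n+2},\,pu+qu_{n+1}\},
\]
and let $u$ rise from $pu_{n+1}+qu_{n+2}$ to $u_n$. This range is nonempty: for $n\ge1$ because $u_n>u_{n+1}>u_{n+2}$, and for $n=0$ because $Y_3(w^*)>0$.

Let $n\ge1$, so that $u_{n+1}=ru_{n+2}$. At the start of the phase the maximum equals $u_{n+2}$, because $(q+p^2)r<\mu r<1-pq$. At the end it equals the other term, because
\begin{equation}\label{e:gap}
pu_n+qu_{n+1}>(p+q)ru_{n+2}>u_{n+2}.
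\end{equation}
So phase $n$ ends where phase $n-1$ begins. In phase $0$ the maximum equals $u_2$ throughout, because $Y_1(w^*)>0$. The phases thus form a path from the origin to $(w_3,w_2,w_1)=(u_0,u_1,u_2)$.

This path is saturated. During a phase, $Y_k$ rises from zero and $Y_{k+1}\ge0$ by construction. The remaining coordinate $Y_{k-1}$ falls. Its final value is nonnegative by the construction of the next phase or, when $n=0$, because $Y_2(w^*)>0$.

Block $k+1$ moves only when $Y_{k+1}=0$. So the payments along the path are \eqref{e:policy}, and \eqref{e:gap} shows that the gaps between bands have positive length.

\smallskip\noindent\textbf{Step 3}: \emph{The cost of the spiral.}
While block $k$ moves alone, $Y\cdot dw=dU_k$ by \eqref{e:grad}. While blocks $k$ and $k+1$ move together, $Y_{k+1}=0$ and \eqref{e:grad} gives $Y\cdot dw=dU_{k+1}$. At the junction, $Y_{k+1}=0$ and $w_{k+1}=w_{k-1}/r$, so $U_k=U_{k+1}$ by \eqref{e:key}. The next phase begins with block $k+1$ moving alone. The costs therefore telescope to $\bar aU_3(w(\tau))=K$, while $|w(\tau)|=\sqrt{2\Lambda K/\bar a}$. Proposition~\ref{p:path}(i) completes the proof.
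\end{proof}

\begin{example}
Let each block hold shares only in its predecessor, and take $c=2/5$, $\beta=3$ and $a=11$. Then $(B_{kk},B_{k,k-1},B_{k,k+1})=(8,50,20)/143$ and $\rho=6/11$. Hence $p=10/27$, $q=4/27$ and $r=2$.

Measure depth from $z_k^\circ$. For every $n\ge2$, the firms of block $k\equiv-n$ in $(\frac29u_n,u_n)$ are paid, and those in $(\frac18u_n,\frac29u_n)$ are rescued by spillovers alone. The pattern then repeats at one eighth of the scale. Here $\Lambda\approx6.81$, while the guarantee \eqref{e:ramp} for the ramp corresponds to $3/(1-p-q)\approx6.23$.
\end{example}

\head{The cost of simplicity}
In the example the gain over the ramp is modest. With many blocks it is unbounded. To state this we need a measure of complexity other than the number of bands, because gaps can be filled with arbitrarily small payments.

Say that $\iota$ has \emph{at most $N$ peaks per block} if $\{x\in\BT_k:\iota(x)\ge\eta\}$ is a union of at most $N$ intervals for every $k$ and every $\eta>0$. The ramp and the policy of DVV each have one peak per block. An infusion made of $N$ monotone pieces in each block has at most $N$, whatever their shape and position. Let $V_N(K)$ be the supremum of $R$ over infusions with budget $K$ and at most $N$ peaks per block.

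\begin{thrm}\label{t:gap}
Under the standing assumptions:
\begin{enumerate}
\item[(i)] Every network with $m$ blocks has $\liminf_{K\downarrow0}V_1(K)/V(K)\ge1/\sqrt m$.
\item[(ii)] Fix $m\ge3$, $N\ge1$ and $c\in(0,1)$. Consider the ring in which block $k$ holds shares only in block $k-1$, with $\beta/a$ chosen so that $0<(1-\rho)/\rho\le1/(32m^2N)$. Then
\[
\limsup_{K\downarrow0}\frac{V_N(K)}{V(K)}\le5\sqrt{\frac{1+c}{1-c}}\cdot\frac1{\sqrt m}.
\]
\end{enumerate}
\end{thrm}

Part (i) is immediate from \eqref{e:ramp}. The constant in part (ii) does not depend on $N$. Since rescues grow like $\sqrt K$, a policy with few peaks needs on the order of $m$ times the cash to match the optimum in these rings.

The efficient policy sends a wave around the ring. At each stage half of the blocks advance, but only a few of them need appreciable payments, and the paying role rotates. Each block therefore sees a rapidly oscillating infusion. A policy with few peaks cannot vary on that scale, and in effect must pay in every block at once.

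\head{Cash infusions in random networks}
As in DVV, sample a network with $n$ equally spaced firms. Links are independent with probabilities $g_{k\ell}$, and a fraction $c$ of each firm is divided equally among the firms linked to it. Give firm $x$ the endowment $f_k(x)+\iota(x)$. Let $R_n(\iota)$ be the solvent fraction at the minimal equilibrium, less $\sum_k(t_k-x_k^*)$.

\begin{prop}\label{p:finite}
Let $\iota$ be bounded and almost everywhere continuous, with an interior budget. For every $\eps>0$, almost surely,
\[
\limsup_nR_n(\iota)\le R(\iota)\le\liminf_nR_n(\iota+\eps).
\]
\end{prop}

Thus, with an arbitrarily small addition to its budget, the wave keeps its advantage over each fixed policy of this kind with few peaks in large sampled networks. The proposition makes no claim about policies tailored to the realized links.

\section{Conclusion}

In a stable block graphon with linear endowments, the choice of equilibrium changes the form of the optimal bailout. One band per block is optimal at the maximal equilibrium. At the minimal equilibrium and for small budgets, this remains true with two blocks and can fail with three, where a cycle of spillovers forces infinitely many bands. With $m$ blocks, any fixed limit on the number of peaks costs a factor of order $\sqrt m$ in the worst case. Our condition for infinitely many bands is sufficient; we have not characterized all networks in which they occur.

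\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Bernstein, S. and E. Winter (2012): ``Contracting with Heterogeneous Externalities,'' \emph{American Economic Journal: Microeconomics}, 4(2), 50--76.
\item Chan, L. T. (2025): ``Weight-Ranked Divide-and-Conquer Contracts,'' \emph{Theoretical Economics}, 20, 857--882.
\item Cianfanelli, L., S. Messina, G. Como and F. Fagnani (2026): ``Optimal Interventions on the Linear Threshold Model in Large-Scale Networks,'' \emph{Nonlinear Analysis: Hybrid Systems}, 61, 101740.
\item Como, G., S. Durand and F. Fagnani (2026): ``Intervention Problems in the Linear Threshold Model: A General Formulation and New Results,'' arXiv:2609.17146.
\item Dasaratha, K., S. S. Venkatesh and R. Vohra (2024): ``Optimal Bailouts in Diversified Financial Networks,'' arXiv:2406.12818.
\item Elliott, M., B. Golub and M. O. Jackson (2014): ``Financial Networks and Contagion,'' \emph{American Economic Review}, 104, 3115--3153.
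\item Jackson, M. O. and A. Pernoud (2024): ``Credit Freezes, Equilibrium Multiplicity, and Optimal Bailouts in Financial Networks,'' \emph{Review of Financial Studies}, 37, 2017--2062.
\item Podobryaev, A. V. (2022): ``Attainable Set for Rank 3 Step 2 Free Carnot Group with Positive Controls,'' arXiv:2203.02267.
\item Segal, I. (2003): ``Coordination and Discrimination in Contracting with Externalities: Divide and Conquer?'' \emph{Journal of Economic Theory}, 113, 147--181.
\item Winter, E. (2004): ``Incentives and Discrimination,'' \emph{American Economic Review}, 94, 764--773.
\item Zelikin, M. I. and V. F. Borisov (1994): \emph{Theory of Chattering Control}, Birkh\"auser.
\end{list}

\appendix
\section{Omitted Proofs}

It is convenient to extend each block by fictitious firms at all depths $u\ge L_k$, with $\theta_k(u)=u$. This leaves $F_k(\sigma)$ unchanged for $\sigma\le L_k$ and gives $\sigma\le F_k(\sigma)\le\max\{\sigma,L_k\}$ for all $\sigma$. Least fixed points still exist because $\rho<1$, and they satisfy
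\begin{equation}\label{e:fp}
z^\eps\ge h+Bz^\eps+\eps\chi,\qquad\text{hence}\qquad z^\eps\ge z^\circ .
\end{equation}
We work in the extended model. There, Proposition~\ref{p:path}(ii) and Lemma~\ref{l:index} give $z_k^+<L_k$ for an interior budget. By \eqref{e:fp}, for small $\eps\ge0$ the original and extended maps then agree at and below $z^\eps$. So they have the same least fixed point, and the extension is harmless.

We twice use the following observation. \emph{If $\eps>0$, $z\le\Phi^\eps(z)$ and $z\le z^\eps$, then the iterates $z^{(i)}$ of $\Phi^\eps$ from $z$ increase to a limit $\bar z$ with}
\begin{equation}\label{e:iter}
z^+\le\bar z\le z^\eps .
\end{equation}
Indeed, $\Phi^{\eps/2}(\bar z)\le\Phi^\eps(z^{(i)})\le\bar z$ for large $i$, so $\bar z\ge z^{\eps/2}$.

\begin{proof}[Proof of Lemma~\ref{l:index}]
Consider the continuous map whose $k$th coordinate is
\[
\tfrac12\Bigl[(B\nu)_k+\sqrt{(B\nu)_k^2+4/a_k}\Bigr]\le(B\nu)_k+a_k^{-1/2}.
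\]
It sends the box $0\le\nu\le G(a_k^{-1/2})_k$ into itself. Any fixed point is positive and solves the required equations.

Given a path, let $M(t)=\max_kw_k(t)/\nu_k$. For almost every $t$, a maximizing $k$ has $\dot w_k=\nu_k\dot M$. Since $w\le M\nu$, it also has $y_k\ge M(\nu-B\nu)_k$. So cost accrues at a rate of at least $M\dot M$, and $J\ge M(\tau)^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:path}]
(i) Put $z(t)=z^\circ+w(t)$, so that $h+Bz(t)=z^\circ+Bw(t)$. Almost every firm at a depth $z_k(t')$ with $t'\le t$ has $\theta_k\le z_k^\circ+(Bw(t'))_k\le z_k^\circ+(Bw(t))_k$. So does every firm of depth at most $z_k^\circ$. Hence $z(t)\le\Phi(z(t))$.

Fix $\eps>0$. By \eqref{e:fp}, $z(0)\le z^\eps$. Let $t'$ be the last time at which $z(t')\le z^\eps$. If $t'<\tau$, then for $t$ slightly larger,
\[
z(t)\le\Phi(z(t))\le\Phi^\eps(z(t'))\le z^\eps,
\]
a contradiction. So $z(\tau)\le z^\eps$ for every $\eps>0$.

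(ii) Join the iterates of $\Phi^\eps$ from $z^\circ$ by line segments, and add their limit. Every point $z$ of this nondecreasing curve satisfies $z\le\Phi^\eps(z)$. Parametrize the curve by $|z-z^\circ|$ and hold it constant after its end. These curves are uniformly Lipschitz. By \eqref{e:iter} and the Arzel\`a--Ascoli theorem, a subsequence converges as $\eps\downarrow0$ to a nondecreasing Lipschitz curve $z(t)$ from $z^\circ$ to $z^+$. Each $F_k$ is upper semicontinuous, so $z(t)\le\Phi(z(t))$.

Next let $\hat z(t)$ solve $\hat z=\max\{z(t),h+B\hat z\}$ coordinatewise. Since $(B\nu)_k<\nu_k$ for all $k$, the right side is a contraction in the sup norm weighted by $\nu$. So $\hat z(t)$ is unique, nondecreasing and Lipschitz. It still runs from $z^\circ$ to $z^+$, since both points satisfy $z\ge h+Bz$. Also $\Phi(\hat z)\ge\Phi(z)\ge z$ and $\Phi(\hat z)\ge h+B\hat z$, so $\Phi(\hat z)\ge\hat z$.

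The path $w=\hat z-z^\circ$ has $y=\hat z-h-B\hat z\ge0$. The inequality $\Phi_k(\hat z)\ge\hat z_k$ gives $\theta_k^\sharp(\hat z_k)\le\hat z_k-y_k$, which is the claim.

Integrating the inequality in (ii) gives $\bK\ge\bJ(w)$. With (i), this proves \eqref{e:V} with a supremum in place of the maximum; interiority ensures that the payments in (i) go to actual firms. Feasible paths are bounded by Lemma~\ref{l:index} and can be parametrized to be uniformly Lipschitz on a common interval. Along a uniformly convergent sequence of them, $y^+$ converges uniformly and $dw$ weakly, so $\bJ$ converges. Hence the supremum is attained.
\end{proof}

The next lemma shows that reordering firms cannot hide the gaps in a sorted infusion.

\begin{lemma}\label{l:sort}
Let $\mathcal N_k=\{u:\iota_k^\sharp(u)=0\}$. Then $\iota_k=0$ almost everywhere on $\mathcal N_k$. For each $u\in\mathcal N_k$, the infusions $\iota_k$ and $\iota_k^\sharp$ spend the same amount at depths less than $u$.
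\end{lemma}

\begin{proof}
Let $u\in\mathcal N_k$. Then $F_k(\sigma)<u$ for all $\sigma<u$. So the set $\{\theta_k<u\}$ has no larger measure than the set of depths less than $u$, which it contains. The two sets therefore agree up to a null set. Thus $\theta_k$ takes its lowest values at the depths less than $u$, and has the same integral over them as $\theta_k^\sharp$. This is the second claim.

It also follows that $\theta_k\ge u$ at almost all depths beyond $u$. Apply this to a countable dense subset of $\mathcal N_k$. All but countably many $u'\in\mathcal N_k$ are limits from the left of that subset. So $\theta_k(u')\ge u'$ for almost every $u'\in\mathcal N_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cycle}]
Let $\iota$ be optimal, and let $w$ be the saturated path of Proposition~\ref{p:path}(ii), parametrized by $t=|w(t)|$. If $b>0$ is the least entry of $B$, then
\begin{equation}\label{e:b}
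w_k(t)\ge(Bw(t))_k\ge bt .
\end{equation}

\noindent\textbf{Step 1}: \emph{A necessary condition for optimality.}
Subtracting a constant from all the $\gamma_k$ changes the objective in \eqref{e:V} by a constant. So take $0\le\gamma_k\le\Gamma$, where $\Gamma=\max_k\gamma_k-\min_k\gamma_k$. By \eqref{e:ramp}, $\tau=|w(\tau)|\ge\sqrt{2K/m}\,|\nu|-\Gamma K$. Any path $w'$ with the same endpoint as $w$ can be rescaled to cost $K$, so
\begin{equation}\label{e:scale}
\tau\sqrt{K/J(w')}+K\,\gamma\cdot\bJ(w')/J(w')\le\tau+\gamma\cdot\bK .
\end{equation}
Take $w'=w$ and put $\phi=K/J(w)\ge1$. Since $\gamma\cdot\bK\le\gamma\cdot\bJ(w)+\Gamma(K-J(w))$, we get
\[
\tau(\sqrt\phi-1)\le\Gamma K(1-1/\phi)\le2\Gamma K(\sqrt\phi-1).
\]
If $K$ is small or $\Gamma=0$, then $\tau>2\Gamma K$, and so $\phi=1$. Thus $\bK=\bJ(w)$. It follows that $\iota_k^\sharp(z_k^\circ+w_k(t))=a_ky_k(t)$ for $dw_k$-almost every $t$, and that $\iota_k^\sharp=0$ at almost all depths less than $z_k^\circ$.

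The left side of \eqref{e:scale} is a smooth function of $\bJ(w')$, and equality holds at $w'=w$. By Taylor's theorem there is a constant $C$ such that, whenever $\bJ(w')$ is near $\bJ(w)$,
\begin{equation}\label{e:nec}
\sum_k\omega_k\bigl[J_k(w')-J_k(w)\bigr]\ge-C\,\|\bJ(w')-\bJ(w)\|^2,
\qquad\omega_k=\frac{\tau}{2K}+\frac{\gamma\cdot\bK}{K}-\gamma_k .
\end{equation}
The $\omega_k$ are positive. They are equal if $\Gamma=0$, and otherwise their ratios tend to one as $K\downarrow0$, uniformly over optimal infusions. Define an antisymmetric form on $\real^m$ by
\[
\Omega(z,z')=\sum_k\omega_ka_k\bigl[(z-Bz)_k\,z'_k-(z'-Bz')_k\,z_k\bigr].
\]
Then $\Omega(GE_k,GE_j)=\omega_ka_kG_{kj}-\omega_ja_jG_{jk}$. So if $K$ is small or $\Gamma=0$,
\begin{equation}\label{e:beat}
\Omega(GE_k,GE_j)>0\quad\text{whenever $j$ beats $k$.}
\end{equation}

Let $Q(w)=\sum_k\omega_ka_k\int y_k\,dw_k$. On saturated paths it equals $\sum_k\omega_kJ_k$. For Lipschitz $\eta$ vanishing at both endpoints, integration by parts gives
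\begin{equation}\label{e:var}
Q(w+\eps\eta)-Q(w)=\eps\int\Omega(w,d\eta)+\frac{\eps^2}{2}\int\Omega(\eta,d\eta).
\end{equation}

\noindent\textbf{Step 2}: \emph{Finitely many bands give an opening phase.}
Suppose from now on that $\iota$ has finitely many bands. We claim that on some interval $(z_k^\circ,z_k^\circ+\eps)$, the function $\iota_k^\sharp$ is either almost everywhere positive or almost everywhere zero.

If the first alternative fails, $\mathcal N_k$ has positive measure in every such interval. By Lemma~\ref{l:sort}, so does $\{\iota_k=0\}$. As there are finitely many bands, $\iota_k$ vanishes almost everywhere on one such interval. By Step 1 and Lemma~\ref{l:sort}, it also vanishes at almost all depths less than $z_k^\circ$. Apply the second claim of that lemma at a point of $\mathcal N_k$ in this interval. This gives the second alternative.

So there are $\tau_0>0$ and a set $S$ of blocks such that, $dw_k$-almost everywhere on $[0,\tau_0]$, we have $y_k>0$ for $k\in S$ and $y_k=0$ for $k\notin S$. For $k\notin S$ and $t\le\tau_0$,
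\[
\tfrac12y_k(t)^2=\int_0^ty_k\,dy_k\le\int_0^ty_k\,dw_k=0 .
\]
Thus on $[0,\tau_0]$ the path lies in $X=\operatorname{span}\{GE_k:k\in S\}$, and $S$ is nonempty. On $X$ we have $w_{S^c}=(I-B_{S^cS^c})^{-1}B_{S^cS}\,w_S$, where the matrix is nonnegative. So $w_S$ is a system of coordinates on $X$, and any nondecreasing Lipschitz $w_S$ starting at zero defines a path in $X$. Let $\zeta^k$, $k\in S$, be the basis of $X$ for these coordinates.

\smallskip\noindent\textbf{Step 3}: \emph{$\Omega(w(t),\cdot)$ vanishes on $X$ for $t\le\tau_0$.}
Let $\tilde w$ be any path in $X$ on $[0,\tau_0]$ that ends at $w(\tau_0)$. Put $\eta=\tilde w-w$ there and $\eta=0$ afterwards. Then $w^\eps=w+\eps\eta$ is a path for $0\le\eps\le1$, and $\bJ(w^\eps)-\bJ(w)=O(\eps)$.

This path need not be saturated. However, $y_k^\eps$ can be negative only if $k\in S$, $t\le\tau_0$ and $y_k(t)=O(\eps)$, and it is then of size $O(\eps)$. The $dw_k^\eps$-measure of such times tends to zero, since $y_k>0$ holds $dw_k$-almost everywhere. So $\sum_k\omega_kJ_k(w^\eps)=Q(w^\eps)+o(\eps)$. With $\varphi_k(t)=\Omega(w(t),\zeta^k)$, \eqref{e:nec} and \eqref{e:var} give
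\[
\sum_{k\in S}\int_0^{\tau_0}\varphi_k\,d\tilde w_k\;\ge\;\sum_{k\in S}\int_0^{\tau_0}\varphi_k\,dw_k .
\]
Each $d\tilde w_k$ can have any bounded density of the right total mass. So $dw_k$ is carried by the set where the continuous function $\varphi_k$ attains its minimum over $[0,\tau_0]$. By \eqref{e:b}, the support of $dw_k$ contains $0$, where $\varphi_k=0$. Hence $\varphi_k\ge0$. But $\sum_{k\in S}w_k\varphi_k=\Omega(w,w)=0$, and $w_k>0$ for $t>0$. So every $\varphi_k$ vanishes on $[0,\tau_0]$.

\smallskip\noindent\textbf{Step 4}: \emph{$S$ is a single block.}
Suppose not. Since there are no ties, \eqref{e:beat} shows that $\Omega$ is nonzero on $X$. Choose $j,k\in S$ with $\Omega(\zeta^j,\zeta^k)=\Omega_0>0$.

For $i\in S$, the closed set $\{t\le\tau_0:y_i(t)=0\}$ contains no interval. On such an interval we would have $\dot w_i=(B\dot w)_i\ge b$, contrary to the definition of $S$. So there are arbitrarily small $\tau_1>0$ with $y_i(\tau_1)>0$ for all $i\in S$. Choose a short interval ending at $\tau_1$ on which these $y_i$ are bounded away from zero.

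Let $\tilde w$ stay at the origin until this interval. During it, let $\tilde w$ move in $X$ to $w(\tau_1)$ by raising the coordinates in $S$ one at a time. Then
\[
\int\Omega(\tilde w,d\tilde w)=\sum_{i\text{ before }\ell}w_i(\tau_1)\,w_\ell(\tau_1)\,\Omega(\zeta^i,\zeta^\ell).
\]
By \eqref{e:b}, exchanging $j$ and $k$ when they are adjacent changes this sum by at least $2b^2\tau_1^2\Omega_0$. Reversing the order changes its sign. So some order makes it at most $-b^2\tau_1^2\Omega_0$, and we use that order.

Put $\eta=\tilde w-w$ on $[0,\tau_1]$ and $\eta=0$ afterwards. For small $\eps$ the path $w^\eps=w+\eps\eta$ is saturated: before the short interval it equals $(1-\eps)w$, and on that interval the $y_i$, $i\in S$, have room to move. By Step 3, the linear term of \eqref{e:var} vanishes and $\int\Omega(\eta,d\eta)=\int\Omega(\tilde w,d\tilde w)$. So the left side of \eqref{e:nec} is at most $-\eps^2b^2\tau_1^2\Omega_0/2$.

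On $[0,\tau_1]$ both $w$ and $\eta$ have size and total variation $O(\tau_1)$. Hence $\|\bJ(w^\eps)-\bJ(w)\|^2=O(\eps^2\tau_1^4)$, with a constant independent of $\tau_1$. For small $\tau_1$ this contradicts \eqref{e:nec}.

\smallskip\noindent\textbf{Step 5}: \emph{That block cannot be beaten.}
Let $S=\{k\}$, so that $w(t)=tGE_k/|GE_k|$ on $[0,\tau_0]$. Let $j$ beat $k$, and put $\eta(t)=t(\tau_0-t)^+\,GE_j$. For small $\eps>0$, the curve $w+\eps\eta$ is nondecreasing because $GE_k$ is positive. It is saturated because only $y_j$ changes, and it rises. Finally,
\[
\int\Omega(w,d\eta)=-\frac{\tau_0^3}{6\,|GE_k|}\,\Omega(GE_k,GE_j)<0
\]
by \eqref{e:beat}. With \eqref{e:var}, this contradicts \eqref{e:nec}. So $\iota$ has infinitely many bands.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:two}]
Take an optimal pair $(w,\bK)$ in \eqref{e:V} with $w$ saturated, and let $W=w(\tau)$. It suffices to find a saturated path with the same endpoint and costs that consists of at most two segments. On such a path $y_k$ is nonnegative, starts at zero and has two linear pieces, so $\{y_k>0\}$ is an interval. Any surplus $K_k-J_k$ can be spread over the same recipients, or over any interval if there are none.

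For $m=1$ the path is already a segment. For $m=2$, integration by parts shows that $J_1$ and $J_2$ depend on a saturated path only through $W$ and the area $A=\int w_2\,dw_1$. Consider the paths $0\to P\to W$, where $P$ lies in the convex set $\{P:0\le P\le W,\ P\ge BP\}$. All of them are saturated.

Saturation requires $w_2\ge\alpha w_1$, where $\alpha=B_{21}/(1-B_{22})$. So $A\ge\alpha W_1^2/2$ on every saturated path, with equality for the admissible choice $P=(W_1,\alpha W_1)$. Symmetrically, some $P$ minimizes $\int w_1\,dw_2=W_1W_2-A$ over saturated paths. As $A$ is continuous in $P$, some $P$ gives the area of $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:alg}]
Put $\Delta=1-p-q$, so that $\mu+\Delta=1-pq$. The equation for $r$ reads $(r-1)^2/r=\Delta^2/\mu$. The left side increases for $r>1$, and at $r=1/(p+q)$ it equals $\Delta^2/(p+q)<\Delta^2/\mu$. So $(p+q)r>1$.

The same equation says that $\sqrt\xi$ is the positive root of $X^2-\Delta X-\mu$. This polynomial equals $-\mu pq<0$ at $X=1-pq$, and $\Delta(1-\sqrt{1-pq})>0$ at $X=\sqrt{1-pq}$. Hence
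\begin{equation}\label{e:xi}
(1-pq)^2<\xi<1-pq .
\end{equation}

The off-diagonal entries of $H$ are negative. Using $\xi-\mu=\Delta\sqrt\xi$, its row sums are $\Delta$, $\Delta(1-\delta)$ and $\Delta(q+\delta\sqrt\xi)/p$, all positive. So $H$ is strictly diagonally dominant and positive definite, and $H^{-1}$ has positive entries. Thus $w^*$ is positive. We drop the star. The three equations defining $w$ are
\[
Y_3=1,\qquad Y_2=1+\delta,\qquad qY_1+\delta(\xi w_1-\mu w_2)=p .
\]

Suppose $Y_1\le1$. The matrix taking $Y$ to $w$ is nonnegative with row sums $1/\Delta$, so $\Delta w_2\ge\min_kY_k=Y_1$. By \eqref{e:xi},
\[
\xi w_1-\mu w_2<(1-pq)w_1-\mu w_2=Y_1+pY_3-p\Delta w_2\le(1-p)Y_1+p\le1 .
\]
This contradicts the third equation. So $Y_1>1$.

Eliminating $w_3$ from the system gives
\begin{align*}
(1+q)\Delta w_2+(p+q^2)(w_2-w_1)&=1+p,\\
\bigl[q+(q+\delta\sqrt\xi)/p\bigr]\Delta w_1-(p+q^2)(w_2-w_1)&=1+q .
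\end{align*}
By \eqref{e:xi}, the bracket exceeds $1+q-q\delta$. If $w_2\le w_1$, the first equation gives $\Delta w_1\ge(1+p)/(1+q)$. The second then gives $(1+p)(1+q-q\delta)<(1+q)^2$. But the left side exceeds the right by $\delta(1-pq)$. So $w_2>w_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}(ii)]
Let $P$ be the cyclic shift, $(Pw)_k=w_{k-1}$. Then $T=mcP$ and
\[
B=\rho\sum_{i\ge1}(1-c)c^{i-1}P^i,\qquad\rho=\frac{mc\beta}{a(1-c)} .
\]
Put $\kappa=(1-\rho)/\rho\le1/(32m^2N)$.

\smallskip\noindent\textbf{Step 1}: \emph{A wave whose cost does not grow with $m$.}
Let $\alpha=(1-c)\kappa$, and let $\langle t\rangle$ be the distance from $t$ to $m\mathbb Z$. Define
\[
w_k(t)=\exp\bigl(\alpha(t+\langle t-k\rangle)\bigr),\qquad-\infty<t\le0 .
\]
This curve is nondecreasing and tends to zero as $t\to-\infty$, so it is a path after reparametrization. It ends with every $w_k\ge1$.

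Block $k$ moves only when $x=t-n\in(0,m/2)$ for some integer $n\equiv k\pmod m$ with $n\le-1$. Then $\dot w_k=2\alpha w_k$ and $w_k\le\exp(\alpha(n+m))$. For every $i\ge1$,
\[
\frac{w_{k-i}}{w_k}=\exp\bigl(\alpha(\langle x+i\rangle-x)\bigr)\ge1+\alpha i-2\alpha(x+i-m/2)^+ .
\]
Let $\mathbf E$ denote the average over $i$ with weights $(1-c)c^{i-1}$. Then $\mathbf E\,i=1/(1-c)$ and $\mathbf E\,i^2=(1+c)/(1-c)^2$. Since $\rho(1+\alpha\,\mathbf E\,i)=1$, we obtain
\[
y_k\le2\rho\alpha\,w_k\,\mathbf E(x+i-m/2)^+ .
\]
Now $\int_0^{m/2}(x+i-m/2)^+dx\le i^2/2$. So the move indexed by $n$ costs at most $2a\rho\alpha^2\exp(2\alpha(n+m))\,\mathbf E\,i^2$. Sum over $n\le-1$, using $\sum_{n\le-1}\exp(2\alpha n)\le1/(2\alpha)$ and $2\alpha m\le1/16$. This gives
\[
J(w)\le a(1-\rho)\,\frac{1+c}{1-c}\,e^{1/16}.
\]
Rescaling the path to cost $K$ yields
\begin{equation}\label{e:wave}
V(K)\ge m\sqrt{\frac{(1-c)K}{a(1-\rho)(1+c)e^{1/16}}}.
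\end{equation}

\noindent\textbf{Step 2}: \emph{Few peaks limit local variation.}
Let $\iota$ have budget $K$ and at most $N$ peaks per block. Put $Z=\sqrt{5K/(am\kappa)}$ and $\ell=2m\kappa Z$. For $x>0$ let $A_k(x)=\{u:\iota_k(u)\ge ax\}$, a union of at most $N$ intervals. For $\sigma\ge0$, the measure of firms lifted across depth $\sigma$ is
\[
W_k(\sigma):=F_k(\sigma)-\sigma=\lambda\{x>0:\sigma+x\in A_k(x)\}.
\]
By Fubini's theorem, $\int_0^\infty W_k\le K_k/a$. Define
\[
\overline W_k(\sigma)=\lambda\bigl\{x\in(0,2\ell]:\operatorname{dist}(\sigma+x,A_k(x))\le\ell\bigr\}+W_k(\sigma+\ell).
\]
We claim that
\begin{equation}\label{e:window}
W_k(\sigma')\le\overline W_k(\sigma)\quad\text{whenever $\sigma,\sigma'\ge0$ and $|\sigma'-\sigma|\le\ell$.}
\end{equation}
Indeed, the values $x\le2\ell$ counted by $W_k(\sigma')$ are counted by the first term. A value $x>2\ell$ corresponds to a firm of depth $\sigma'+x>\sigma+\ell$ with $\theta_k\le\sigma'\le\sigma+\ell$. Such a firm is counted by the second term.

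Enlarging $A_k(x)$ by a distance $\ell$ adds at most $2N\ell$ to its measure. So $\int_0^\infty\overline W_k\le2K_k/a+4N\ell^2$, and
\[
\sum_k\int_0^\infty\overline W_k\le\frac{2K}{a}+16m^3N\kappa^2Z^2\le\Bigl(\frac25+\frac12\Bigr)m\kappa Z^2 .
\]
Hence there is $\sigma\in[Z,2Z]$ with $\sum_k\overline W_k(z_k^\circ+\sigma)<m\kappa\sigma$. Choose a vector $y$ with $y_k>\overline W_k(z_k^\circ+\sigma)$ for all $k$ and $|y|=m\kappa\sigma\le\ell$.

\smallskip\noindent\textbf{Step 3}: \emph{The cascade cannot pass $z=z^\circ+Gy$.}
With $\pi=c+\rho(1-c)<1$, we have $I-B=(I-\pi P)(I-cP)^{-1}$. Therefore $G-I=\rho(1-c)P(I-\pi P)^{-1}$. Each row of this matrix consists of the numbers $\rho(1-c)\pi^{i-1}/(1-\pi^m)$, $1\le i\le m$. Their mean is $1/(m\kappa)$, and any two differ by less than one. Consequently
\[
h_k+(Bz)_k=z_k-y_k=z_k^\circ+\bigl((G-I)y\bigr)_k
\]
differs from $z_k^\circ+\sigma$ by less than $|y|\le\ell$. By \eqref{e:window}, for small $\eps>0$,
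\[
\Phi_k^\eps(z)\le z_k-y_k+\eps\chi_k+\overline W_k(z_k^\circ+\sigma)\le z_k .
\]
So $z^+\le z$. Since $|Gy|=|y|/(1-\rho)\le2mZ/\rho$,
\[
V_N(K)\le\sqrt{\frac{20mK}{a\rho(1-\rho)}}+\frac{\rho K}{(1-\rho)\beta}.
\]
Divide by \eqref{e:wave} and let $K\downarrow0$. As $\rho\ge32/33$, we have $20e^{1/16}/\rho<25$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:finite}]
We use Theorem~1 of DVV, which says the following. Fix uniformly bounded endowments and, for each $n$, a deterministic set of firms declared solvent. Then, almost surely, the resulting putative values in the sampled network differ by $o(1)$, uniformly over firms, from those in the network where each link indicator is replaced by its probability.

Call $\sigma\le(L_k)_k$ \emph{regular} if each $F_k$ is continuous at $\sigma_k$. This excludes only countably many values in each coordinate. Let $S_\sigma$ consist of the firms in each block $k$ with $\theta_k\le\sigma_k$. For regular $\sigma$, both $\iota$ and the indicator of $S_\sigma$ are Riemann integrable. Declare $S_\sigma$ solvent. By the cited theorem and convergence of Riemann sums, \eqref{e:value} holds in the sampled network with $z=F(\sigma)$, up to a uniform $o(1)$. The same is true when the empty set is declared solvent. For the infusion $\iota+\eps$, the bracket in \eqref{e:value} rises by $\eps\chi_k$.

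For the first inequality, take $\eps'>0$ small and a regular $\sigma$ strictly between $h+Bz^{\eps'}$ and $h+Bz^{\eps'}+\eps'\chi$. Then $F(\sigma)\le z^{\eps'}$. So for large $n$, every firm outside $S_\sigma$ has putative value below $v^*$. The equilibrium map therefore does not raise the putative values, and the minimal equilibrium lies below them. Its solvent firms thus belong to $S_\sigma$, and $\limsup_nR_n(\iota)\le|z^{\eps'}|$. Let $\eps'\downarrow0$ along a sequence.

For the second inequality we may take $\eps$ small. Let $z^{(i)}$ be the iterates of $\Phi^{\eps/2}$ from the state in which no firm is solvent. Choose a regular $\sigma^{(i)}$ strictly between $h+Bz^{(i)}+\eps\chi/2$ and $h+Bz^{(i)}+\eps\chi$. Then $F(\sigma^{(i)})\ge z^{(i+1)}$.

Values increase with the solvent set. So induction on $i$, using \eqref{e:value}, shows that for each $i$ and all large $n$, every firm of $S_{\sigma^{(i)}}$ is solvent in every equilibrium under $\iota+\eps$. Thus $\liminf_nR_n(\iota+\eps)\ge\lim_i|z^{(i)}|$, which is at least $R(\iota)$ by \eqref{e:iter}.
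\end{proof}

\end{document}
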